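# Nearly Tight Bounds for Contextual Linear Bandits with Uniform Boolean Contexts and a Few Separated Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits whose contexts are uniform on $\{0,1\}^d$ and in which, at every context, each arm is either optimal or worse by at least a known gap $\Delta$. For this scenario, Bento, Ioannidis, Muthukrishnan and Yan use about $d^2/\Delta^2$ exploration rounds. Over general context distributions, the optimal regret is about $d/\Delta$.

We show that separation on the whole cube changes both rates. Fix the number of arms, take unit noise, $\Delta\le c/d$ and a known horizon $T\ge\Delta^{-2}$, and ignore factors polylogarithmic in $dT/\Delta$. Then the minimax regret is $\sqrt d/\Delta$. Recording $1/\Delta^2$ rewards, as in a bandit without contexts, suffices to attain it, and is necessary to avoid regret linear in $T$. The exploration bound is also attained in polynomial time by a linear decision rule. Neither rate is attainable for a certain other distribution with the same covariance, so no analysis based on the covariance alone can yield them.

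**Keywords:** Contextual Linear Bandits, Arm Separation, Lower Bounds

## 1 Introduction

In a contextual linear bandit, a learner repeatedly sees a vector $x\in\mathbb R^d$, picks one of $K$ arms, and receives a noisy reward with mean $x^\top\theta_a$. Regret logarithmic in the horizon is possible under *arm separation*, which asks that every suboptimal arm lose at least $\Delta$.

Bento et al. [7] gave an efficient $\epsilon$-greedy algorithm whose regret can be polynomial in $d$ even when there are $2^d$ contexts. Their main scenario is the following.

**Example 1** *(Group activities, after [7]).* A random subset $x\in\{0,1\}^d$ of $d$ users meets, and the learner proposes an activity. The participants vote on it secretly, and only the tally is revealed. $\square$

It is natural to expect that their bound can be improved to $d/\Delta^2$ exploration rounds and regret $d/\Delta$, and no further. After $n$ samples, least squares predicts the reward of a typical context to within about $\sqrt{d/n}$, and it seems that this error must fall below $\Delta$.

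This paper shows that it need not. Separation at all $2^d$ contexts is so restrictive that the optimal arm can be identified while the prediction error is still about $\sqrt d$ times the gap.

All results below assume uniform Boolean contexts, bounded mean rewards, and known $\Delta$ and $T$. In this summary the noise has unit scale, $d\ge4\log_2K$, $\Delta\le 1/(d\log_2K)$, and $\tilde O$ hides a polynomial in $K$ and $\log(dT/\Delta)$.

- We show that $\tilde O(1/\Delta^2)$ rounds of context-independent exploration suffice. The algorithm projects its least-squares estimates once and then plays greedily. For fixed $K$ it runs in polynomial time.
- We give a second algorithm, with no claim of efficiency, that records $\tilde O(1/\Delta^2)$ rewards and has regret $\tilde O(\sqrt d/\Delta)$.
- We prove lower bounds of order $K/\Delta^2$ on the recorded rewards needed for sublinear regret, and of order $K\sqrt d/\Delta$ on the regret once $T\ge K/\Delta^2$. For fixed $K$, both upper bounds are therefore optimal up to logarithmic factors.

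The main tool is a rigidity property. From rough estimates of the parameters, the learner can construct $\tilde O(1)$ linear forms that determine the optimal arm at almost every context.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 states the results and Section 5 proves them. Section 6 shows what fails for other distributions and for very long horizons, and Section 7 concludes.

## 2 Related Work

The algorithm of [7] extends the $\epsilon$-greedy rule of Auer et al. [4]. It explores about $p\log T$ times, where $p$ is of order $K/(\Delta\Sigma_{\min})^2$ and $\Sigma_{\min}$ is the least nonzero eigenvalue of the contexts' second-moment matrix.

Optimistic algorithms need no eigenvalue condition and have regret about $d^2/\Delta$ [1]. Oh and Lee [18] show that this is optimal when the number of actions is unrestricted. For few arms and contexts that do not depend on the learner, the level scheme of Auer [3] and Chu et al. [9], stopped at accuracy $\Delta$, gives about $Kd/\Delta$. That dependence on $d$ is optimal over general distributions (see Section 6), and it is the benchmark we improve on the cube. Our second algorithm uses their level scheme to keep the noise independent of the design.

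Another line of work exploits diversity of the contexts [5, 11, 12, 13]. There, diversity makes parameters cheap to estimate, and soft margin conditions make close decisions rare. We use the richness of the contexts differently: it restricts which parameters are compatible with a hard gap.

The closest phenomenon we know is in inverse Littlewood–Offord theory [17, 20], where a heavy atom of a random sum forces arithmetic structure on its coefficients. Our hypothesis is an empty interval rather than an atom, and we do not invoke those theorems. We do borrow several standard devices:

- maximal sets with distinct subset sums, as in Chang [8];
- almost-periodicity, in the spirit of Croot and Sisask [10];
- rounding at vertices of polytopes, as in Beck and Fiala [6];
- splitting with few cuts by repeated halving, as in Alon and Graur [2];
- balanced paths between points of the cube, as in Morris and Sinclair [16].

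## 3 Model

Throughout, $K,d,T\ge2$ and $0<\Delta\le L\le1$ are known to the learner. We write
$$\Lambda=\ln(KdT/\Delta),\qquad \delta=e^{-10\Lambda}.$$
Constants $C,C_0,\dots$ and those in $O(\cdot)$ are universal. Unmarked norms are Euclidean, $\|y\|_M^2=y^\top My$, and $\mathbf 1$ is the all-ones vector.

*Contexts.* The contexts $x_t$ are i.i.d. from the uniform measure $\mu$ on $\mathcal X=\{0,1\}^d$. Their second-moment matrix is $\Sigma=(I+\mathbf 1\mathbf 1^\top)/4$.

*Arms and actions.* After seeing $x_t$, the learner picks $a_t\in[K]$ and decides whether to *record* the reward. It never sees unrecorded rewards. We write $N(T)$ for the expected number of recorded rewards. For the algorithm of [7], these are the exploration rounds.

*Payoff.* The reward is $r_t=x_t^\top\theta_{a_t}+\epsilon_t$. Given $(x_t,a_t)$, the noise is independent of the past and satisfies $\mathbb Ee^{u\epsilon_t}\le e^{u^2L^2/2}$ for all $u$. We assume $|x^\top\theta_a|\le1$ on $\mathcal X$, which gives $\|\theta_a\|_\infty\le1$ and $\|\theta_a\|\le2$. The matrix with rows $\theta_a^\top$ is $\Theta$.

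*Regret.* Let $g_a(y)=\max_b y^\top\theta_b-y^\top\theta_a$ and $R(T)=\mathbb E\sum_{t\le T}g_{a_t}(x_t)$. The instance is *separated at $x$* if no $g_a(x)$ lies in $(0,\Delta)$. As in [7], ties are allowed.

**Assumption 1.** The instance is separated at every $x\in\mathcal X$.

## 4 Main Results

We begin with the idea. About $L^2/\Delta^2$ samples are too few to estimate the reward of a context. They do suffice, up to logarithms, to estimate how the reward changes when a few coordinates are flipped. If such a flip changes every reward by less than $\Delta/2$, separation implies that the optimal arms do not change at all. We may therefore chain any number of these flips, and the errors do not accumulate.

We show that most of the cube splits into a few large cells that are connected in this way. The centroid of a large cell is close to the centre of the cube, where least squares is accurate. So the learner compares the arms at a central point that represents $x_t$, instead of at $x_t$ itself.

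**Algorithm 1 (Projected greedy).**

1. Play each arm $2n$ times in a fixed order, where $n=\lceil (K\Lambda)^{C}(d+L^2/\Delta^2)\rceil$. Form two ridge estimates $\hat\theta_a,\hat\theta_a'$ from $n$ samples each.
2. From the $\hat\theta_a$, compute the orthogonal projection $\Pi$ of Section 5.2.
3. In every later round, play $\arg\max_a x_t^\top\Pi\hat\theta_a'$ and record nothing.

**Theorem 1.** *Under Assumption 1, with probability $1-O(1/T)$, Algorithm 1 plays an optimal arm in every round of Step 3. Hence*
$$R(T),\,N(T)\le(K\Lambda)^{O(1)}\left(d+L^2/\Delta^2\right).$$
*A round of Step 1 takes $O(d^2)$ arithmetic operations. Step 2 takes $(d/\Delta)^{O(K)}$ operations, once. A round of Step 3 takes $O(Kd)$ time and space.*

To reduce the regret, we must also stop exploring arms that are visibly bad. Algorithm 2, given in Section 5.3, does so.

**Theorem 2.** *There is a constant $C$ such that, under Assumption 1, Algorithm 2 satisfies*
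$$R(T)\le(K\Lambda)^C\Big(d+\frac{L^2\sqrt d}{\Delta}\Big),\qquad N(T)\le(K\Lambda)^C\Big(d+\frac{L^2}{\Delta^2}\Big).$$
*This remains true if separation fails on an unknown set of measure at most $\exp(-(K\Lambda)^C)$.*

**Theorem 3.** *Let $d\ge4\log_2K$ and $\Delta\le1/(d\log_2K)$, and put $N_0=KL^2/(128\Delta^2)$. For every learner there is an instance satisfying Assumption 1, with noise $\mathcal N(0,L^2)$, on which*
$$R(T)\ge\frac{\Delta\sqrt d}{16}\min\{T,N_0\}.$$
*If the learner has $N(T)\le N_0$ on all such instances, then on one of them $R(T)\ge T\Delta\sqrt d/16$.*

Suppose in addition that $K$ is fixed, $\Delta\le L^2/\sqrt d$ and $T\ge L^2/\Delta^2$. Then the additive $d$ in Theorem 2 is dominated, and Theorems 2 and 3 match up to $\Lambda^{O(1)}$.

### 4.1 Comparison with the Example of Bento et al.

Dividing the contexts by $\sqrt d$ puts them in the unit ball, as [7] requires, and gives $\Sigma_{\min}=1/(4d)$. Their parameter $p$ is then of order $Kd^2/\Delta^2$. For fixed $K$, Theorem 1 removes the entire factor $d^2$ when $\Delta\le1/\sqrt d$. Their norm constraint implies our boundedness assumption, and for $K=2$ the instances of Theorem 3 satisfy their constraint.

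Their example divides each nonzero context by its own norm, with $\|\theta_a\|\le1$. Theorem 2 covers this too. Multiplying rewards by $\|x\|/\sqrt d$ gives our model, and it changes gaps by at most a factor of 2 outside a set of measure $e^{-d/8}$. If this set is too large for Theorem 2, then $d\le(K\Lambda)^{O(1)}$. In that case we use the gap $\Delta/\sqrt d$ everywhere and lose only a factor $d$.

Section 4.1 of [7] also argues that random parameters have an inverse-polynomial gap. That argument overlooks cancellation between coordinates, and subset sums of random numbers are typically exponentially dense [15]. We therefore treat $\Delta$ as a parameter.

Assumption 1 holds whenever all parameters are multiples of $\Delta$, but it does not force a lattice. For instance, two arms are separated if the entries of $\theta_1-\theta_2$ are $\pm h+e_i$, with arbitrary $e_i\in[\Delta,h/(2d)]$.

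## 5 Proofs

### 5.1 Rigidity

Let $W$ be an integer matrix with $d$ columns such that $Wx$ takes at most $2^m$ values on $\mathcal X$, where $m\ge1$ is an integer. Its rows will be rounded estimates. Let $W_i$ be its $i$-th column, and put $\kappa=m+K$. The first lemma sets aside a few coordinates that can repair small rounding errors.

**Lemma 1.** *From $W$ one can construct $J\subseteq[d]$ with $|J|=O(m^2(\kappa+\Lambda))$, a matrix $B\in\{0,\pm1\}^{m\times d}$, and $G\subseteq\mathcal X$ with $\mu(G)\ge1-\delta$, such that the polytopes*
$$P(x)=\{y\in[0,1]^d:\ y_J=x_J,\ By=Bx\}$$
*have the following properties.*

*(i) $Wy=Wx$ for all $y\in P(x)$.*

*(ii) If $x\in G$ and $y\in P(x)$ has at most $\kappa$ fractional coordinates, then some $z\in\mathcal X$ with $Wz=Wx$ agrees with $\lfloor y\rfloor$ outside $J$.*

*Proof.* For $I\subseteq[d]$, let $Y_I=\sum_{i\in I}x_iW_i$ with $x\sim\mu$. We build a *buffer* $I$, starting from the empty set. Add an unused coordinate $i$ whenever, for some sign $\sigma$,
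$$\mathbb P\{Y_I+\sigma W_i\notin\operatorname{supp}Y_I\}>1/2 .$$
In that case $Y_I+x_iW_i$ determines $x_i$ with probability more than $1/4$. Indeed, it does so on the displayed event together with $x_i=1$ if $\sigma=+1$, or with $x_i=0$ if $\sigma=-1$. The entropy, in bits, therefore grows by
$$H(Y_I+x_iW_i)-H(Y_I)=1-H(x_i\mid Y_I+x_iW_i)\ge1/4 .$$
Since $H(Y_I)\le m$, the buffer stops at size at most $4m$.

Put $\ell=\lceil4\kappa+8\ln(2m/\delta)\rceil$. Build $2m\ell$ disjoint, possibly empty, buffers in succession, and let $J$ be their union.

Outside $J$, choose a maximal set $D$ of coordinates whose columns have distinct subset sums. Then $|D|\le m$. By maximality, every $i\notin J$ has a representation $W_i=\sum_{b\in D}B_{bi}W_b$ with $B_{bi}\in\{0,\pm1\}$. Set the remaining entries of $B$ to zero. This gives (i).

Assign $\ell$ buffers to each pair $(b,\sigma)\in D\times\{\pm1\}$. Call such a buffer *usable* at $x$ if $Y_I+\sigma W_b\in\operatorname{supp}Y_I$. Because $b$ was never added, the buffers are usable independently with probability at least $1/2$. Let $G$ be the event that each pair has at least $\kappa$ usable buffers. Hoeffding's inequality gives $\mu(G)\ge1-2me^{-\ell/8}\ge1-\delta$.

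For (ii), the vector $c=Bx-B\lfloor y\rfloor=B(y-\lfloor y\rfloor)$ is integral and has $\|c\|_\infty\le\kappa$. Moreover, $Wx-W\lfloor y\rfloor=\sum_bc_bW_b$. For each $b$, rewrite $|c_b|$ usable buffers of $(b,\operatorname{sign}c_b)$ so that each adds $\operatorname{sign}(c_b)W_b$. $\square$

Fix $s=\lceil C_0m^2(\kappa+\Lambda)\rceil$, with $C_0$ large enough that
$$s\ge|J|+\kappa+m\log_2(2d+1)+20\Lambda .$$
The *cells* $F(x)=P(x)\cap\mathcal X$ partition the cube into at most $2^s$ parts.

Say that $W$ *controls* arm $a$ if $|v^\top\theta_a|\le\Delta/16$ for every $v\in[-1,1]^d$ with $Wv=0$ and at most $s$ nonzero entries. In Lemma 1(ii), the vector $z-y$ is of this form.

**Lemma 2.** *Suppose Assumption 1 holds and $W$ controls all arms. If $x\in G$ and $g_a(x)>0$, then $g_a(y)\ge7\Delta/8$ for every $y\in P(x)$.*

*Proof.* Given $y\in P(x)$, take a vertex $y'$ of the polytope $\{y'\in P(x):\Theta y'=\Theta y\}$. It has at most $\kappa$ fractional coordinates. Lemma 1(ii) gives $z\in\mathcal X$ with $\|\Theta z-\Theta y\|_\infty\le\Delta/16$. By separation at $z$, we have $g_a(y)\notin(\Delta/8,7\Delta/8)$.

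The function $g_a$ is continuous, $P(x)$ is connected, and $g_a(x)\ge\Delta$. The claim follows. $\square$

Theorem 2 needs a version that tolerates an unknown set of bad contexts and some uncontrolled arms. Let $\bar x$ be the centroid of $F(x)$, and put $\varepsilon=e^{-30s\Lambda^2}$.

**Lemma 3.** *Let $E\subseteq\mathcal X$ have $\mu(E)\le\varepsilon$. For all $x$ outside a set of measure at most $4\delta$, we have $x\notin E$ and $\|\bar x-\mathbf 1/2\|^2\le s$, and the following holds.*

*Let $A$ be any set of arms controlled by $W$. Suppose that at every $z\in\mathcal X\setminus E$ with $Wz=Wx$, the instance is separated and $A$ contains an optimal arm. Then*
$$\bar x^\top(\theta_a-\theta_b)\ge\Delta/2$$
*whenever $a\in A$ is optimal at $x$ and $b\in A$ is not.*

*Proof.* A *crossover* of $x,x'$ is obtained by cutting $[d]$ at no more than $q=\kappa\lceil\log_2d\rceil$ places and copying each interval from $x$ or from $x'$. Call the pair *spoiled* if some crossover agrees outside $J$ with a point of $E$.

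*Few pairs are spoiled.* For independent uniform $x,x'$, each fixed crossover pattern gives a uniform point. So the pair is spoiled with probability at most $2d^q2^s\varepsilon\le\delta^42^{-s}$.

Now draw $x\sim\mu$ and draw $x'$ uniformly from $F(x)$. Call a cell small if its measure is below $\delta^22^{-s}$. Small cells have total measure at most $\delta^2$. On the other cells, the law of $(x,x')$ has density at most $2^s/\delta^2$ with respect to $\mu\times\mu$. So this pair is spoiled with probability at most $2\delta^2$.

By Markov's inequality, every $x$ outside a set of measure $4\delta$ lies in $G$, lies in a cell that is not small, and forms a spoiled pair with at most a $\delta$ fraction of its cell. Fix such an $x$. The members of an unspoiled pair lie outside $E$, so $x\notin E$.

*The centroid is central.* Let $v=\bar x-\mathbf 1/2$. Jensen's inequality and Hoeffding's lemma give
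$$\mu(F(x))\,e^{4\|v\|^2}\le\mathbb E_{z\sim\mu}\,e^{4v^\top(z-\mathbf 1/2)}\le e^{2\|v\|^2}.$$
Hence $\|v\|^2\le\frac12\ln(2^s/\delta^2)\le s$.

*Unspoiled pairs have the same optimal arms in $A$.* Let $x'\in F(x)$ form an unspoiled pair with $x$. Fix $\tau\in[0,1]$ and put $y_\tau=x+\tau(x'-x)$. For $\lambda\in[0,1]^d$, define $y(\lambda)_i=x_i+\lambda_i(x_i'-x_i)$. We maintain the $\kappa$ linear equations
$$By(\lambda)=Bx,\qquad\Theta y(\lambda)=\Theta y_\tau,$$
starting from $\lambda=\tau\mathbf 1$, which is constant on the single interval $[d]$.

At each stage, halve every non-singleton interval on which $\lambda$ is fractional. Treat the values on the fractional intervals as variables in $[0,1]$, and move to a vertex of the resulting polytope. At most $\kappa$ intervals remain fractional. After $\lceil\log_2d\rceil$ stages these are singletons, and at most $q$ cuts have been made.

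Thus $y(\lambda)\in P(x)$ has at most $\kappa$ fractional coordinates, and $\lfloor y(\lambda)\rfloor$ is a crossover. Lemma 1(ii) gives $z$ with $Wz=Wx$ and $|(z-y_\tau)^\top\theta_a|\le\Delta/16$ for all $a\in A$. Since the pair is unspoiled, $z\notin E$. The hypothesis at $z$ now gives
$$\max_{b\in A}y_\tau^\top\theta_b-y_\tau^\top\theta_a\notin(\Delta/8,7\Delta/8)\qquad(a\in A).$$
This quantity is continuous in $\tau$, and its values at the endpoints are $g_a(x)$ and $g_a(x')$. Both lie in $\{0\}\cup[\Delta,\infty)$, so one vanishes exactly when the other does.

Averaging over the cell gives $\bar x^\top(\theta_a-\theta_b)\ge(1-\delta)\Delta-2\delta\ge\Delta/2$. $\square$

We also need two standard facts about ridge regression. Take fixed contexts and independent noise for one arm, and set $M=L^2I+\sum x_tx_t^\top$ and $\hat\theta=M^{-1}\sum r_tx_t$. For fixed $y$, the bias of $y^\top\hat\theta$ is at most $2L\|y\|_{M^{-1}}$, and its noise is sub-Gaussian with parameter $L\|y\|_{M^{-1}}$. Hence
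$$\mathbb P\{|y^\top(\hat\theta-\theta_a)|>(2+u)L\|y\|_{M^{-1}}\}\le2e^{-u^2/2}.\tag{1}$$

Put $\beta=2+10\Lambda\sqrt s$. Apply (1) to a $1/2$-net of the $\|\cdot\|_{M^{-1}}$ unit sphere in each coordinate subspace of dimension $\min(s,d)$. There are at most $(5d)^s$ net points in total. So with probability at least $1-\delta$,
$$|v^\top(\hat\theta-\theta_a)|\le2\beta L\|v\|_{M^{-1}}\quad\text{for all $v$ with at most $s$ nonzero entries.}\tag{2}$$

### 5.2 Proof of Theorem 1

Let $\eta=\Delta/(32d)$, and let $W$ have the $K$ rows $\lfloor\hat\theta_a/\eta\rfloor^\top$. If an entry of some $\hat\theta_a$ exceeds 2 in absolute value, the algorithm takes $\Pi=I$. Otherwise Section 5.1 applies with $m=O(K\log(d/\Delta))$, so $s$ and $\beta$ are $(K\Lambda)^{O(1)}$.

Since $\|x\|_{\Sigma^{-1}}^2\le4d$, the matrix Chernoff bound [21] gives $M\succeq n\Sigma/2\succeq nI/8$ for each sample, except with probability $de^{-n/(32d)}\le\delta$. By (2), every $s$-sparse $v\in[-1,1]^d$ then satisfies
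$$|v^\top(\hat\theta_a-\theta_a)|\le2\beta L\sqrt{8s/n}\le\Delta/32,$$
provided $C$ is large. In particular, no entry of $\hat\theta_a$ exceeds 2. If also $Wv=0$, then $|v^\top\hat\theta_a|\le\eta d=\Delta/32$. Thus $W$ controls all arms.

*The projection.* Append the row $\mathbf 1^\top$ to $B$, obtaining $B'$. Start with $J'=J$, and let $\Pi$ project onto the span of the rows of $B'$ and the unit vectors $e_i$, $i\in J'$. While some $i\notin J'$ has $\Pi_{ii}>1/(40\Lambda)$, add it to $J'$ and recompute $\Pi$.

To count the additions, let $H=\sum_{i\notin J'}B_i'B_i'^\top$, so that $\Pi_{ii}=B_i'^\top H^+B_i'$ for $i\notin J'$. The product of the nonzero eigenvalues of $H$ is a positive integer, at most $((m+1)d)^{m+1}$. Each addition either lowers the rank of $H$ or multiplies this product by $1-\Pi_{ii}$. So there are $O(m^2\Lambda^2)$ additions, and $\operatorname{rank}\Pi=(K\Lambda)^{O(1)}$.

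*Correctness.* We have $\Pi x=\mathbf 1/2+\Pi(x-\mathbf 1/2)$, $B\Pi x=Bx$ and $(\Pi x)_{J'}=x_{J'}$. Apply Hoeffding's inequality to the rows of $\Pi$ outside $J'$, and to an orthonormal basis of its range. With probability $1-O(\delta)$ over $x$,
$$x\in G,\qquad\Pi x\in P(x),\qquad\|\Pi x-\mathbf 1/2\|^2\le10\Lambda\operatorname{rank}\Pi .$$
Since $\|\mathbf 1/2\|_{\Sigma^{-1}}\le1$, it follows that $\|\Pi x\|_{M^{-1}}^2\le(K\Lambda)^{O(1)}/n$, with an exponent independent of $C$.

The second sample is independent of $\Pi x$. By (1), for large $C$, all values $(\Pi x)^\top\hat\theta_a'$ are accurate to $\Delta/4$, except with probability $O(K\delta)$. The chosen arm then has $g_a(\Pi x)\le\Delta/2$, so by Lemma 2 it is optimal at $x$. A union bound over rounds gives the first claim.

*Running time.* Each law of $Y_I$ has at most $2^m$ atoms and is updated by convolution. At most $d$ buffers are nonempty, and once one is empty so are all later ones. The set $D$ and the matrix $B$ are found by enumerating subset sums. Step 2 therefore takes $2^{O(m)}\mathrm{poly}(K,d)=(d/\Delta)^{O(K)}$ operations. Step 3 needs only the $K$ vectors $\Pi\hat\theta_a'$. $\square$

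### 5.3 Proof of Theorem 2

Selective exploration may leave some directions poorly sampled. We first show that there are few such directions. Put $k=\lceil C_1\Lambda\rceil$ and $n_0=\lceil C_1d\Lambda\rceil$, with $C_1$ large.

**Lemma 4.** *With probability at least $1-\delta$, for every set $\Psi\subseteq[T]$ of size $n\ge n_0$, the matrix $\sum_{t\in\Psi}x_tx_t^\top$ has fewer than $k$ eigenvalues below $n/256$.*

*Proof.* We may assume $k\le d$. Talagrand's inequality [19] states that a convex 1-Lipschitz function of $x\sim\mu$ deviates from its median by $u$ with probability at most $4e^{-u^2/4}$. A rank-$k$ projection $\Pi$ has $\mathbb E\|\Pi x\|^2\ge k/4$, so the median of $\|\Pi x\|$ is at least $\sqrt k/2-4\ge3\sqrt k/8$. Hence
$$\mathbb P\{\|\Pi x\|\le\sqrt k/4\}\le4e^{-k/256}.$$

If the conclusion fails, some rank-$k$ projection has $\|\Pi x_t\|^2\le k/128$ in at least $n_0/2$ rounds. These projections have a $d^{-1/2}$-net in operator norm of size $(5\sqrt d)^{kd}$. Some member of the net then has $\|\Pi x_t\|\le\sqrt k/4$ in those rounds. This has probability at most
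$$(5\sqrt d)^{kd}\,(4Te^{-k/256})^{n_0/2}\le\delta .\qquad\square$$

*Parameters.* Take $m=\lceil C_2K\Lambda^3\rceil$, with $C_2$ large relative to $C_1$, and the corresponding $s,\beta,\varepsilon$ from Section 5.1. Set
$$n_j=4^jn_0,\qquad w_j=9\beta L\sqrt{d/n_j},\qquad S=\min\{j\ge0:\ n_j\ge10^6s\beta^2L^2/\Delta^2\}.$$

*Samples.* For each arm $a$ and level $0\le j\le S+1$, keep a sample $\Psi_{a,j}$, with ridge matrix $M$ and estimate $\hat\theta_{a,j}$. It becomes *ready* when it reaches size $n_j$. At that moment, intersect $\mathbf 1^\perp$ with the span of the eigenvectors of $M$ whose eigenvalues are at least $n_j/256$. Let $U$ be an orthonormal basis of this space. The matrix $U$ is never changed, while $M$ continues to grow.

Factor the positive semidefinite matrix
$$M^{-1}-U(U^\top MU)^{-1}U^\top=\Gamma^\top\Gamma .$$
The entries of $\Gamma$ are at most $1/L$ in absolute value. On the event of Lemma 4, $\Gamma$ can be taken to have at most $k$ rows. For all $y$,
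$$\|y\|_{M^{-1}}^2\le\|\Gamma y\|^2+\frac{256}{n_j}\min\{\|y\|^2,\|y-\mathbf 1/2\|^2\}.\tag{3}$$
The sample *covers* $x$ if it is ready and $\|\Gamma x\|^2\le1/n_j$.

*The matrix $W$.* At the start of each round, let $W$ consist of the rows of $\lfloor\Gamma/\delta\rfloor$ for all ready samples, and the rows $\lfloor\hat\theta_{a,j}/\delta\rfloor^\top$ for ready samples with $j\le S$. For these $\Gamma$ and $\hat\theta_{a,j}$, every $v\in[-1,1]^d$ with $Wv=0$ satisfies
$$\|\Gamma v\|,\ |v^\top\hat\theta_{a,j}|\ \le\ \delta d^{3/2}\ \le\ \frac{\Delta}{100\sqrt T}.\tag{4}$$

**Algorithm 2 (Elimination with centroids).** In round $t$, set $A_0=[K]$. For $j=0,\dots,S+1$:

1. If $\Psi_{a,j}$ fails to cover $x_t$ for some $a\in A_j$, play the first such arm, record the reward in $\Psi_{a,j}$ only, and end the round.
2. Otherwise, if $j\le S$, let $A_{j+1}$ consist of the $a\in A_j$ with $x_t^\top\hat\theta_{a,j}\ge\max_{b\in A_j}x_t^\top\hat\theta_{b,j}-4w_j$.
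3. Otherwise $j=S+1$. Play $\arg\max_{a\in A_{S+1}}\bar x_t^\top\hat\theta_{a,S+1}$ and record nothing. Here $\bar x_t$ is the centroid of the cell of $x_t$ defined by $W$. If $Wx$ takes more than $2^m$ values on $\mathcal X$, play any arm instead.

*The good event.* We may draw the noise in advance, separately for each round, arm and level. Condition on all contexts and on the noise of levels below $j$. This determines which rounds enter each level-$j$ sample, because covering does not depend on that sample's rewards. So (1) and (2) apply to every sample at every fixed time. For $j=S+1$, the same conditioning also determines $W$ and $\bar x_t$.

Let $E_t$ consist of the contexts $z$ at which separation fails, together with those for which
$$|z^\top(\hat\theta_{a,j}-\theta_a)|>\beta L\|z\|_{M^{-1}}$$
for some sample that is ready before round $t$. By (1), the second part has expected measure at most $2KTe^{-50s\Lambda^2}$. The first part has measure at most $\varepsilon/2$ if $C$ is large. By Markov's inequality, $\mu(E_t)\le\varepsilon$ except with probability $\delta$.

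By (1) again, all entries of the estimates are at most $2e^\Lambda$ in absolute value, except with probability $O(KdT\delta)$. If Step 3 is reached, then $n_{S+1}\le T$, so there are $O(\Lambda)$ levels. The matrix $W$ then has $O(K\Lambda^2)$ rows with entries of size $e^{O(\Lambda)}$, and it takes at most $2^m$ values on $\mathcal X$.

Both $W$ and $E_t$ are independent of $x_t$. A union bound shows that, with probability $1-O(1/T)$, the conclusion of Lemma 4 holds and, in every round:

- the bounds just stated hold, (2) holds for all ready samples, and $x_t\notin E_t$;
- if Step 3 is reached, $x_t$ avoids the exceptional set of Lemma 3 for $(W,E_t)$;
- if Step 3 is reached, $|\bar x_t^\top(\hat\theta_{a,S+1}-\theta_a)|\le\beta L\|\bar x_t\|_{M^{-1}}$ for all $a\in A_{S+1}$.

The complement contributes $O(1)$ to $R(T)$ and $N(T)$. We work on this event from now on.

*Elimination is correct.* Suppose a level-$j$ sample covers $x_t$. If $y\in[0,1]^d$ and $Wy=Wx_t$, then (3), (4) and $n_j\le T$ give
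$$\|y\|_{M^{-1}}^2\le\big(4+256\|y-\mathbf 1/2\|^2\big)/n_j\le81d/n_j .\tag{5}$$
Let $z\in\mathcal X\setminus E_t$ satisfy $Wz=Wx_t$. Whenever Step 2 is executed at level $j$, (4) and (5) imply
$$|x_t^\top\hat\theta_{a,j}-z^\top\theta_a|\le2w_j\qquad(a\in A_j).$$
By induction, $A_{j+1}$ contains every arm that is optimal at $z$. Taking $z=x_t$, we also get $g_a(x_t)\le8w_j$ for all $a\in A_{j+1}$.

*Step 3 has no regret.* Each $a\in A_{S+1}$ has a ready level-$S$ sample. For $s$-sparse $v\in[-1,1]^d$ with $Wv=0$, inequalities (2)–(4) give
$$|v^\top\theta_a|\le\Delta/100+2\beta L\sqrt{257s/n_S}\le\Delta/16 .$$
So $W$ controls $A_{S+1}$. The previous paragraph verifies the other hypothesis of Lemma 3.

At $\bar x_t$, each arm of $A_{S+1}$ that is optimal at $x_t$ therefore beats each suboptimal one by at least $\Delta/2$. By (5) and $\|\bar x_t-\mathbf 1/2\|^2\le s$, each estimate used in Step 3 has error at most $\beta L\sqrt{260s/n_{S+1}}<\Delta/8$. Hence the arm played is optimal.

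*Samples stay small.* For a ready sample, consider
$$\Phi=\ln\det M-\ln\det(U^\top MU).$$
This is the log-determinant of a Schur complement of order at most $k$, whose eigenvalues lie in $[L^2,1+Td]$. So $\Phi$ ranges over an interval of length $O(\Lambda^2)$.

Inserting an uncovered $x$ raises $\Phi$ by
$$\ln\Big(1+\frac{\|\Gamma x\|^2}{1+x^\top U(U^\top MU)^{-1}U^\top x}\Big)\ge\ln\Big(1+\frac1{2n_j}\Big)\ge\frac1{4n_j},$$
because the denominator is at most $1+64d/n_j\le2$. Thus $|\Psi_{a,j}|=O(\Lambda^2n_j)$.

Summing over arms and levels gives $N(T)=O(K\Lambda^2n_{S+1})$ and
$$R(T)=O(K\Lambda^2)\Big(n_0+\sum_{j=1}^{S+1}n_jw_{j-1}\Big)=O(K\Lambda^2)\Big(n_0+\beta L\sqrt{d\,n_{S+1}}\Big).$$
Finally, $n_{S+1}\le(K\Lambda)^{O(1)}(d+L^2/\Delta^2)$ and $L\le1$, which gives both bounds. $\square$

### 5.4 Proof of Theorem 3

Let $h=\lfloor\log_2K\rfloor-1$ and $p=\lfloor(d-h-1)/2\rfloor\ge d/4$. Designate one coordinate of the context as a switch $\omega$, and $h$ coordinates as an address $\alpha$. Pair up $2p$ further coordinates, and let $u\in\{0,\pm1\}^p$ list the differences within the pairs.

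For $z\in\{0,1\}^h$, define the linear form
$$\rho_z(x)=\sum_{j:z_j=0}\alpha_j+\sum_{j:z_j=1}(\omega-\alpha_j).$$
When $\omega=1$, it is the Hamming distance from $\alpha$ to $z$.

Draw independent uniform vectors $\xi_z\in\{\pm1\}^p$. For $\sigma=\pm1$, arm $(z,\sigma)$ has mean reward
$$\sigma\Delta\,\xi_z^\top u-\Delta d\,\rho_z(x).$$
Any remaining arms are copies of these. All means are multiples of $\Delta$ and are at most $\Delta d(h+1)\le1$ in absolute value, so the instance is admissible.

Fix a round $t$. Let $\mathcal H$ consist of the learner's randomness and everything it saw before round $t$. Put $\bar\xi=\mathbb E[\xi\mid\mathcal H]$, and let $N_z$ count the rewards recorded so far from arms with address $z$.

Flipping $\xi_{z,i}$ changes only the means of those arms, each by at most $2\Delta$. By the chain rule, the divergence between the two laws of $\mathcal H$, averaged over $\xi$, is at most $2\Delta^2\mathbb EN_z/L^2$. By convexity, this bounds the mutual information between $\xi_{z,i}$ and $\mathcal H$ given the other signs. The signs are independent, so it also bounds $I(\xi_{z,i};\mathcal H)$. Pinsker's inequality then yields
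$$\mathbb E\bar\xi_{z,i}^2\le2I(\xi_{z,i};\mathcal H)\le4\Delta^2\,\mathbb EN_z/L^2 .\tag{6}$$
Suppose that $\sum_z\mathbb EN_z\le N_0$. Since $2^h\ge K/4$, we obtain $2^{-h}\sum_z\mathbb E\|\bar\xi_z\|^2\le p/8$.

Condition on $\omega=1$. The optimal reward is $\Delta|\xi_\alpha^\top u|$. The quantity $\xi_\alpha^\top u$ is half a sum of $2p$ independent signs. Khintchine's inequality, with its sharp constant $1/\sqrt2$, shows that the optimal reward has mean at least $\Delta\sqrt p/2$.

An arm with a wrong address is no better than either arm with address $\alpha$. So the learner's mean reward is at most
$$\Delta\,\mathbb E|\bar\xi_\alpha^\top u|\le\Delta\sqrt{\mathbb E\|\bar\xi_\alpha\|^2/2}\le\Delta\sqrt p/4 .$$
Since $\omega=1$ with probability $1/2$, round $t$ has expected regret at least $\Delta\sqrt p/8\ge\Delta\sqrt d/16$.

The supposition on $\sum_z\mathbb EN_z$ always holds for $t\le N_0+1$. It holds for every $t$ if $N(T)\le N_0$ on all instances. Sum over these rounds and choose a $\xi$ whose regret is at least the average. $\square$

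## 6 Other Distributions and Long Horizons

The first example shows that the covariance does not explain our rates.

**Proposition 1.** *Let $K=2$, let $d+1\ge4$ be a power of two, and let $\Delta\le1/(2\sqrt d)$. There is a distribution on $\{0,1\}^d$, with the same first and second moments as $\mu$, for which every learner has*
$$R(T)\ge\frac\Delta4\min\Big\{T,\frac{dL^2}{16\Delta^2}\Big\}$$
*on some instance that has Gaussian noise and is separated on the support. A learner that always has $N(T)\le dL^2/(16\Delta^2)$ has $R(T)\ge T\Delta/4$ on some such instance.*

*Proof.* Take the uniform distribution on the $d+1$ words of the binary simplex code. Its coordinates are uniform and pairwise independent. Since $\Sigma$ is invertible, the $d$ nonzero words $x^{(i)}$ are linearly independent.

For uniform signs $\xi_i$, define $\theta_1=-\theta_2$ by $\theta_1^\top x^{(i)}=\Delta\xi_i$. Then $\|\theta_1\|^2\le4\theta_1^\top\Sigma\theta_1\le4\Delta^2$, so the means are bounded by 1 on the cube.

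Inequality (6) holds for $\xi_i$, with $N_i$ counting the rewards recorded at $x^{(i)}$. While at most $dL^2/(16\Delta^2)$ rewards have been recorded in expectation, the average of $\mathbb E|\bar\xi_i|$ is at most $1/2$. Each such round has regret at least $\frac{\Delta}{d+1}\sum_i(1-\mathbb E|\bar\xi_i|)\ge\Delta/4$. $\square$

The second example shows that the power of $\Lambda$ in Theorem 2 cannot be reduced to one. At exponentially long horizons individual contexts matter, and the factor $d$ returns.

**Proposition 2.** *Let $K=2$, $\Delta\le1/d$ and $T\ge(2^{d+2}/\Delta)^4$, with uniform contexts and Gaussian noise. Every learner has $R(T)\ge dL^2\ln T/(8\Delta)$ on some instance satisfying Assumption 1.*

*Proof.* Instance $0$ has $\theta_1=0$ and $\theta_2=-\Delta\mathbf 1$. Instance $i$ changes the $i$-th entry of $\theta_2$ to $\Delta$. Let $\nu_i$ be the expected number of plays of arm 2 with $x_{t,i}=1$ under instance 0. The regret on instance 0 is $R_0=\Delta\sum_i\nu_i$.

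The divergence between instances $0$ and $i$ is at most $2\Delta^2\nu_i/L^2$, and their optimal arms differ at $e_i$. The Bretagnolle–Huber inequality [14] says that the two error probabilities of a test sum to at least $\frac12e^{-\mathrm{KL}}$. Applying it in each round gives
$$R_0+R_i\ge\Delta T2^{-d-1}e^{-2\Delta^2\nu_i/L^2}.$$
If some regret exceeds $\sqrt T$, the claim follows from the assumption on $T$. Otherwise $2\Delta^2\nu_i/L^2\ge\frac14\ln T$ for every $i$, and $R_0$ satisfies the claim. $\square$

## 7 Conclusions

For a fixed number of separated arms and uniform Boolean contexts, we determined how far the guarantees of [7] can be improved. In the parameter range given after Theorem 3, the optimal amount of exploration is $L^2/\Delta^2$ and the minimax regret is $L^2\sqrt d/\Delta$, both up to factors polylogarithmic in $dT/\Delta$. The powers of the logarithms are large, so the algorithms establish rates and are not proposed for practice.

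Three questions remain open. Our upper bounds are polynomial in $K$, while the lower bounds are linear. The preprocessing in Algorithm 1 is exponential in $K$, and we have not attained the optimal regret in polynomial time. Finally, we have not treated sparse random groups, which lie between the full cube and the case of $d$ linearly independent contexts.
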